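# THE COST OF A MISMATCHED PROXIMITY IN PRIMAL-DUAL INTERIOR-POINT METHODS FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and Sampaio studied a large-update method for convex quadratic programming that moves along $v^{-q}-v$ but measures progress by $\delta=\|v^{-1}-v\|$, the proximity belonging to $q=3$. We determine what this mismatch costs under exact line search. Fix $q\ge3$, the barrier update parameter and a threshold $\tau\ge1$. Then the worst-case number of inner iterations after one update, in even dimension $n$, is $\Theta(n^{\frac{q+1}{q+3}})$. More generally, it is $\Theta(n^{\frac{q+1}{p+q}})$ for the proximity of barrier degree $p$, where $1<p\le q$. The lower bound is attained from an exact center, on problems whose Hessian is arbitrarily close to the identity. Consequently, the one-step estimate behind the published exponent $\frac{q+1}{2q}$ fails for every $q>3$, whatever the step size.

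*AMS Mathematics Subject Classification:* 90C20, 90C51

*Key words and phrases:* Convex quadratic programming, interior-point method, large-update, exact line search, lower bound

## 1. Introduction

We study the convex quadratic program (QP)

$$\text{(P)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},\qquad x\in\mathbb R^n,$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\}.$$

A large-update interior-point method reduces the barrier parameter $\mu$ by a constant factor and then recenters by damped steps. Put $v=\sqrt{xz/\mu}$. For linear programming (LP), Peng, Roos and Terlaky [6] combined the scaled direction $v^{-q}-v$, $1\le q\le3$, with the proximity $\delta=\|v^{-1}-v\|$. They obtained $O(n^{\frac4{q+3}}\log\frac n\varepsilon)$ iterations. In [7] they took the direction and the proximity from the same kernel function, which gives $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ for each fixed $q>1$. Liu, Sun and Sampaio [4] turned to QP, kept $\delta$ for all $q\ge3$, and stated the second bound.

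This raises a question. *Can the direction be strengthened while the proximity is left alone, and what complexity results?* The argument in [4] does not settle it. It takes the derivative of $\delta^2$ along the direction to be $-\|v^{-q}-v\|^2$. That derivative is $-(v^{-3}-v)^T(v^{-q}-v)$, and the two expressions coincide identically only for $q=3$.

We answer the question for the step that minimizes the proximity. For fixed $q\ge3$, the exact worst-case exponent for one barrier update is $\frac{q+1}{q+3}$. Thus it increases from $\frac23$ towards $1$, whereas $\frac{q+1}{2q}$ decreases towards $\frac12$. For a proximity of barrier degree $p\in(1,q]$, the exact exponent is $\frac{q+1}{p+q}$.

The main work is the lower bound. Todd and Ye [8] showed that long-step methods may need order $n^{1/3}$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [3] obtained $\sqrt n$, up to logarithmic factors, for following the central path. The exponential bounds of [1] require a very large range of $\mu$. We know of no earlier bound above $\sqrt n$ for a single update of these methods. We first design the iterates and then fit a matrix to them. This idea comes from performance estimation (see [2]), and we carry it out through the Cayley transform, as in [5].

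Section 2 describes the inner iteration, and Section 3 collects technical lemmas. Section 4 bounds the decrease in one step. Section 5 constructs a slow sequence, and Section 6 shows that a QP generates it. Section 7 contains the algorithm and the complexity theorems, and Section 8 concludes.

Products and powers of vectors are componentwise, and $e$ is the all-one vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $X\lesssim Y$ if $X\le CY$ with $C>0$ depending only on $p$, $q$ and the update parameter $\theta$.

## 2. Setting of the problem

We assume that $Q$ is symmetric positive semidefinite, that $A$ has full row rank (it may have no rows), and that a strictly feasible triple $(x,y,z)$ is given. Fix $p,q>1$ and put

$$a=\frac{q-1}2,\qquad \lambda=\frac{p+1}2,\qquad w=v^2=\frac{xz}\mu .$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=\mu(w^{-a}-w).\tag{1}$$

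The scaled directions $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$ satisfy

$$d_x+d_z=v^{-q}-v,\qquad d_x^Td_z=\Delta x^TQ\Delta x/\mu\ge0.\tag{2}$$

The proximity of barrier degree $p$ is

$$\Phi_p=\sum_i\phi(w_i),\qquad \phi(t)=t-1+\frac{t^{1-\lambda}-1}{\lambda-1}.$$

It is twice the self-regular proximity of [7] with quadratic growth and barrier degree $p$. In particular, $\Phi_3=\delta^2$.

Let $f(\alpha)$ be the value of $\Phi_p$ after a step of size $\alpha$. An *inner iteration* takes the strictly feasible step $\alpha>0$ that minimizes $f$. We shall use the functions

$$G_\alpha(t)=t+\frac\alpha2(t^{-a}-t),\qquad F_\alpha(t)=\frac{G_\alpha(t^2)}t=t+\frac\alpha2(t^{-q}-t).$$

## 3. Technical results

**Lemma 1.** *For $t>0$,*

$$(t-1)^2\le\phi(t^2)\le2(t^{-p}-t)(t^{-q}-t),\qquad \phi\Big(\frac t{1-\theta}\Big)\lesssim\phi(t)+1.$$

*Proof.* The function $\psi(t)=\phi(t^2)/2$ has $\psi(1)=0$, $\psi'(t)=t-t^{-p}$ and $\psi''\ge1$. Hence $(t-1)^2/2\le\psi(t)\le\psi'(t)(t-1)$. Moreover, $t-t^{-q}$ has the sign of $t-1$ and at least its modulus. The last claim follows from $\phi(t/(1-\theta))\le\phi(t)+\theta t/(1-\theta)$ and $t\lesssim\phi(t)+1$. □

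For $p=3$, the convexity in the next lemma is [4, Lemma 8].

**Lemma 2.** *Let $v\ne e$, and let $w(\alpha)=(v+\alpha d_x)(v+\alpha d_z)$. Then $f$ is strictly convex on the interval of strictly feasible steps, and its minimizer is the unique zero of $f'$. Furthermore,*

$$-f'(0)=D:=(v^{-p}-v)^T(v^{-q}-v),\qquad \alpha f'(\alpha)=2\sum_i\big(w_i(\alpha)^{-\lambda}-1\big)\big(G_\alpha(w_i)-w_i(\alpha)\big).\tag{3}$$

*Proof.* With $g=d_x/(v+\alpha d_x)$ and $h=d_z/(v+\alpha d_z)$, differentiation gives

$$f''(\alpha)=2d_x^Td_z+\sum_iw_i(\alpha)^{1-\lambda}\big[(\lambda-1)(g_i+h_i)^2+g_i^2+h_i^2\big]>0.\tag{4}$$

Since $w(\alpha)=w+\alpha(w^{-a}-w)+\alpha^2d_xd_z$, we have $\alpha w'(\alpha)=2(w(\alpha)-G_\alpha(w))$. Together with $\phi'(t)=1-t^{-\lambda}$, this gives (3). Finally, $f'(0)<0$, and $f$ tends to infinity at the right end of the interval, whether that end is finite or not. □

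The next lemma turns a sequence into a QP.

**Lemma 3.** *Let $n$ be even, and let $s^k,r^k\in\mathbb R^{n/2}$, $0\le k\le K$, satisfy $s^k>|r^k|$ and $w^k:=(s^k)^2-(r^k)^2\ne e$. Suppose that there are $\alpha_0,\dots,\alpha_{K-1}>0$ such that:*

*(a) $s^ks^{k+1}-r^kr^{k+1}=G_{\alpha_k}(w^k)$ for $k<K$;*

*(b) $\sum_i\ell_i^k=0$ for $k<K$, where $\ell_i^k=\big((w_i^{k+1})^{-\lambda}-1\big)\big(G_{\alpha_k}(w_i^k)-w_i^{k+1}\big)$;*

*(c) $r^k=Ts^k+r^*$ for all $k$, for some vector $r^*$ and some matrix $T$ with $\|T\|\le\frac12$.*

*Then, for any $\mu>0$, the points*

$$x^k=\sqrt\mu\,(s^k+r^k,\ s^k-r^k),\qquad z^k=\sqrt\mu\,(s^k-r^k,\ s^k+r^k)$$

*are consecutive inner iterates for a QP without equality constraints, with $Q$ positive definite and $\|Q-I\|\le4\|T\|$.*

*Proof.* Define a linear map $S$ on $\mathbb R^n$ by

$$S(g,g)=(Tg,-Tg),\qquad S(g,-g)=(T^Tg,T^Tg).$$

It is symmetric, and $\|S\|=\|T\|$. By (c), the vector $x^k-z^k-S(x^k+z^k)$ does not depend on $k$. Neither does $c:=z^k-Qx^k$, where $Q=(I+S)^{-1}(I-S)$. This $Q$ is symmetric positive definite, and $Q-I=-2(I+S)^{-1}S$ has norm at most $4\|T\|$.

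All the points are strictly feasible for this QP, and $x^kz^k/\mu=(w^k,w^k)$. By (a),

$$z^kx^{k+1}+x^kz^{k+1}=2\mu\,G_{\alpha_k}(x^kz^k/\mu).$$

Thus $(x^{k+1}-x^k,z^{k+1}-z^k)/\alpha_k$ solves (1). By (b) and Lemma 2, $\alpha_k$ minimizes $f$. □

## 4. Decrease of the proximity in one step

Put

$$\gamma=\frac{\max\{p,q\}+1}{p+q}<1.$$

**Lemma 4.** *If $\Phi_p\ge1$, an inner iteration decreases $\Phi_p$ by an amount $\gtrsim\Phi_p^{1-\gamma}$.*

*Proof.* Let $\sigma=\|v^{-q}-v\|$, $\Lambda=\max\{1,1/\min_iv_i\}$ and $q'=\max\{q-p,0\}$. Lemma 1 gives $D\ge\Phi_p/2\ge\frac12$. If $\Lambda\ge2$, the smallest $v_i$ alone contributes at least $\Lambda^{p+q}/2$ to $D$. Hence $\Lambda^{p+q}\lesssim D$ in all cases.

Next,

$$|v_i^{-q}-v_i|\lesssim\Lambda^{q'}|v_i^{-p}-v_i|.$$

This is clear for $q\le p$. For $q>p$, it follows from $v_i^{-q}-v_i=(q+1)v_i\int_{v_i}^1t^{-q-2}dt$, because $t\ge1/\Lambda$ on the interval of integration. Therefore $\sigma^2\lesssim\Lambda^{q'}D$, and so

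$$\Lambda\sigma\lesssim D^\gamma,\qquad \Lambda^{p+1}\sigma^2\lesssim D^{1+\gamma}.$$

By (2), $\|d_x\|^2+\|d_z\|^2\le\sigma^2$ and $2d_x^Td_z\le\sigma^2$. For $\alpha\le1/(2\Lambda\sigma)$, both factors of $w_i(\alpha)$ are at least $v_i/2$. Thus (4) gives $f''(\alpha)\lesssim\Lambda^{p+1}\sigma^2\lesssim D^{1+\gamma}$.

For a sufficiently small constant $\kappa$, the step $\alpha=\kappa D^{-\gamma}$ is therefore feasible and decreases $f$ by at least $\kappa D^{1-\gamma}/2$. The minimizing step does at least as well. □

## 5. Construction of a slow sequence

In this section and the next, $n$ is even, $N=\lfloor n/8\rfloor$, and vectors have $n/2$ coordinates. We choose positive parameters $\zeta,\eta,u$ in this order. Each is sufficiently small in terms of $p,q,\theta$ and the preceding ones. Then $n$ is taken large. The constants in $\lesssim$ do not depend on $\zeta,\eta,u,n$.

We call $s_i^k$ the *height* of coordinate $i$ at time $k$. For $k\ge1$, either $r_i^k=0$, or $r_i^k>0$ and the coordinate is said to be *pulsed* at time $k$. No coordinate will be pulsed at two consecutive times. Condition (a) then reads

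$$s_i^{k+1}=\begin{cases}F_{\alpha_k}(s_i^k)&\text{if $i$ is not pulsed at time }k,\\ G_{\alpha_k}(w_i^k)/s_i^k&\text{if it is.}\end{cases}\tag{5}$$

So a pulse is a choice of $w_i^k\in(0,(s_i^k)^2)$. It does not affect the present height, but it determines the next one. If $i$ is not pulsed at time $k+1$, then

$$\ell_i^k=\big((s_i^{k+1})^{-p}-s_i^{k+1}\big)\big(s_i^k-s_i^{k+1}\big).\tag{6}$$

The idea is that the term $v^{-q}$ makes a pulsed coordinate rebound far above its former height. This rebound lets a matrix $T$ of small norm produce the next pulses. Short steps need low coordinates, and each rebound uses some of them up. Rare longer steps, arranged in a binary tree, renew the supply.

**The schedule.** Put

$$\beta=2^{\frac{p+q}{q+1}}>2,\qquad E=p+q+\frac{2\lambda}a+2.$$

Let $J$ be the largest integer with $\beta^J\le N\eta^Eu^{p+q}$. Define words by

$$W_{J+1}=\emptyset,\qquad W_j=j\,j\,W_{j+1}W_{j+1}\,j\quad(0\le j\le J),$$

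and write $W_0=j_1j_2\cdots j_K$. Then

$$K=3(2^{J+1}-1)\ge(N\eta^Eu^{p+q})^{\frac{q+1}{p+q}}.\tag{7}$$

We call $j_k$ the *depth* of time $k$. A *block* is the set of positions occupied by one copy of some $W_j$. Let $I_k$ be the smallest block containing $k$. For $1\le k\le K$, set

$$u_k=2^{-\frac{j_k}{q+1}}u,\qquad \eta_k=\frac\eta{(1+\min\{j_k,J-j_k\})^2},\qquad \alpha_k=\eta_ku_k^{q+1},\qquad m_k=\lceil N\eta_k^Eu_k^{p+q}\rceil .$$

The number being rounded is at least $\beta^{J-j_k}(1+J-j_k)^{-2E}\gtrsim1$. Hence $m_k\lesssim N\eta_k^Eu_k^{p+q}$.

Consecutive depths differ by at most one. So each of these four quantities changes by a bounded factor from $k$ to $k+1$, and $\eta_{k+1}u_{k+1}\le8\eta_ku_k$. Also, for any $L>0$ depending only on $p,q$,

$$u_k\eta_k^{-L}\lesssim u\eta^{-L},\tag{8}$$

which can be made arbitrarily small by the choice of $u$.

**Lemma 5.** *For every $k$,*

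$$\sum_{l\in I_k}\alpha_l\le12\eta u_k^{q+1},\qquad \sum_{l\in I_k}(1+j_l-j_k)^2m_l\lesssim m_k.$$

*Proof.* The block $I_k$ contains $3\cdot2^i$ times of depth $j_k+i$, for $0\le i\le J-j_k$. At each of them,

$$\alpha_l=2^{-i}\eta_lu_k^{q+1},\qquad m_l\lesssim\beta^{-i}(1+i)^{2E}m_k.$$

The values of $\eta_l$, taken once for each depth, add up to at most $4\eta$. This proves the first bound. The second follows from $\beta>2$. □

**Lemma 6.** *Put $H_k=u_k/\zeta$.*

*(i) There is $H_k'$ with $(\zeta\eta_k/4)^{1/q}u_k\le H_k'<u_k$ and $F_{\alpha_k}(H_k')=F_{\alpha_k}(H_k)$.*

*(ii) Let $k<K$, $s\in[u_k,4u_k]$ and $\hat s\in\{u_k,H_{k+1},H_{k+1}'\}$. Then there is $w$ with $\eta_k^{2/a}u_k^2\le w<s^2$ and $G_{\alpha_k}(w)=s\hat s$.*

*Proof.* (i) We have $F_{\alpha_k}(u_k)\le2u_k<H_k\le F_{\alpha_k}(H_k)\le2H_k$, and $F_{\alpha_k}(t)\to\infty$ as $t\to0$. This gives $H_k'\in(0,u_k)$. The lower bound follows from $\frac12\alpha_k(H_k')^{-q}\le2H_k$.

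(ii) Since $\frac1q<\frac2{q+1}$, part (i) gives, for small $\eta$,

$$\tfrac32\eta_k^{2/(q+1)}u_k\le\hat s\le2u_k/\zeta.$$

At $\bar w=\alpha_k^{2/(q+1)}<s^2$ we have $G_{\alpha_k}(\bar w)\le\frac32\bar w\le s\hat s$. Since $G_{\alpha_k}(t)\to\infty$ as $t\to0$, a solution $w\in(0,\bar w]$ exists. It satisfies $\frac12\alpha_kw^{-a}\le8u_k^2/\zeta$. Hence $w^a\ge\zeta\eta_ku_k^{2a}/16\ge\eta_k^2u_k^{2a}$. □

A pulse with this $w$ is said to be *aimed at* $\hat s$. By (5), the next height is $\hat s$.

**The coordinates.** Take disjoint sets of coordinates $\mathcal A_l,\mathcal B_l$ for $0\le l<K$, and $\mathcal Z_l$ for $2\le l\le K$. Each has size $m_l$, where $m_0:=m_1$. These coordinates are called *active*. Let $\Gamma_l$ be the union of the sets with index $l$.

By Lemma 5, there are $\lesssim m_1\lesssim\eta N$ active coordinates, hence at most $N$. Split the others into sets $\mathcal U,\mathcal V,\mathcal P$ with $|\mathcal U|=|\mathcal V|=N\le|\mathcal P|$. These three sets are never pulsed.

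Put $\nu_1=1+\zeta$, and let $s_*\in[1/\nu_1,1]$ be a number to be fixed in Section 6. The heights at time $1$ are:

| Set | $\mathcal U$ | $\mathcal V$ | $\mathcal P$ | $\mathcal A_0$ | $\mathcal B_0$ | $\Gamma_l,\ l\ge1$ |
|---|---|---|---|---|---|---|
| Height | $\nu_1$ | $s_*$ | $1$ | $H_1$ | $H_1'$ | $u$ |

Heights evolve by (5), and the only pulses are the following.

- **(R1)** If $k\ge2$ is the first time of a block, then every $\Gamma_l$ with $l\in I_k$ and $l\ge k+2$ receives a pulse at time $k$ aimed at $u_k$.
- **(R2)** For $1\le k<K$, the sets $\mathcal A_k$ and $\mathcal B_k$ receive pulses at time $k$ aimed at $H_{k+1}$ and $H_{k+1}'$, respectively.
- **(R3)** For $2\le k\le K$, the set $\mathcal Z_k$ receives a pulse at time $k$, chosen so that $\sum_i\ell_i^{k-1}=0$.

Coordinates in the same set are treated identically. First times of different blocks are at least two apart, so no coordinate is pulsed at consecutive times. By Lemma 5, the number of coordinates pulsed at time $k$ is $\lesssim m_k$.

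**Lemma 7.** *The rules can be carried out up to time $K$, so that (a) and (b) hold for $1\le k<K$. Every pulse at time $k$ occurs at a height in $[u_k,4u_k]$, and the heights on $\mathcal U$ stay in $[1+\zeta/2,1+\zeta]$.*

*Proof.* We show by induction that the rules can be carried out and that active coordinates satisfy

$$\eta_ku_k/64\le s_i^k\le1\quad\text{if $i$ is not pulsed at time }k,\tag{9}$$

$$w_i^k\gtrsim\eta_k^{E/\lambda}u_k^2\quad\text{if it is.}\tag{10}$$

Both hold for $k=1$ by Lemma 6. Assume that the construction is complete through time $k<K$.

*Step 1: heights at the next pulses.* Suppose that $i$ is to be pulsed at time $k+1$. Let $l$ be the time of its last pulse, which was of type (R1). Put $l=1$ if there was none. Then $k+1\in I_l$ and $j_{k+1}\in\{j_l,j_l+1\}$.

Starting from height $u_l$, the coordinate has since moved by the maps $F_\alpha$. By Lemma 5, it has risen by at most $\frac12u_l^{-q}\cdot12\eta u_l^{q+1}\le u_l$. Thus

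$$u_{k+1}\le s_i^k\le s_i^{k+1}\le4u_{k+1}.\tag{11}$$

Lemma 6 now provides the aimed pulses at time $k+1$. They satisfy (10), because $E/\lambda\ge2/a$.

*Step 2: the bounds (9).* For all $t>0$,

$$F_{\alpha_k}(t)\ge\tfrac12\alpha_k^{1/(q+1)},\qquad G_{\alpha_k}(t)\ge\tfrac12\alpha_k^{2/(q+1)}.$$

So both cases of (5) give $s_i^{k+1}\ge\eta_ku_k/8\ge\eta_{k+1}u_{k+1}/64$.

If $i$ is pulsed at time $k$, then (10) gives $s_i^{k+1}\lesssim u_k\eta_k^{-aE/\lambda}$. Hence $s_i^{k+1}\le1$ by (8). Otherwise, note that $F_{\alpha_k}$ is convex, that $F_{\alpha_k}(1)=1$, and that $F_{\alpha_k}(\eta_ku_k/64)\le1$ by (8). Hence $s_i^k\le s_i^{k+1}\le1$.

*Step 3: the sets $\mathcal U,\mathcal V,\mathcal P$.* On $\mathcal P$ the height remains $1$, and $\ell_i^k=0$. On $\mathcal V$, convexity keeps the height in $[\frac12,1]$, and (6) gives $0\le-\ell_i^k\lesssim\alpha_k$. On $\mathcal U$, the height falls by at most $\alpha_l$ at time $l$. The total fall is at most $12\eta\le\zeta/2$, so (6) gives

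$$\alpha_k\zeta^2/8\le-\ell_i^k\le2\alpha_k\qquad(i\in\mathcal U).\tag{12}$$

*Step 4: active coordinates pulsed at neither $k$ nor $k+1$.* By (6),

$$0\le-\ell_i^k\le\tfrac12\alpha_k(s_i^k)^{-p-q}.$$

We claim that the sum of $(s_i^k)^{-p-q}$ over these coordinates is $\lesssim N$. Those never pulsed so far have height at least $\eta u$, and contribute $\lesssim m_1(\eta u)^{-p-q}\lesssim N$.

Now suppose that $i$ was last pulsed at time $l<k$. By convexity of $t^{q+1}$,

$$F_\alpha(t)^{q+1}\ge t^{q+1}+\alpha(1-t^{q+1})\qquad(0<t\le1).$$

Since all the $\alpha_{l'}$, $l'\ge1$, add up to at most $1$, it follows that

$$(s_i^k)^{q+1}\ge1-\prod_{l<l'<k}(1-\alpha_{l'})\ge\frac12\sum_{l<l'<k}\alpha_{l'}.$$

Also $s_i^k\ge s_i^{l+1}\ge\eta_lu_l/8$. Therefore, if $l$ is the $h$-th most recent time of its depth before $k$, then

$$(s_i^k)^{q+1}\gtrsim h\,(\eta_lu_l)^{q+1}.$$

The times of this depth together contribute

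$$\lesssim m_l(\eta_lu_l)^{-p-q}\sum_{h\ge1}h^{-\frac{p+q}{q+1}}\lesssim N\eta_l,$$

where the series converges because $p>1$. Summing over the depths proves the claim.

*Step 5: the remaining coordinates outside $\mathcal Z_{k+1}$.* There are $\lesssim m_k$ of these. For one pulsed at time $k$, (6) and Step 2 give $|\ell_i^k|\lesssim\eta_k^{-p}u_k^{1-p}$. For one with an aimed pulse at time $k+1$, we have $G_{\alpha_k}(w_i^k)=s_i^ks_i^{k+1}$. Then (11) and Lemma 6 give $|\ell_i^k|\lesssim\eta_k^{-2\lambda/a}u_k^{1-p}$. Their total contribution is, in modulus,

$$\lesssim N\eta_k^{E-p-2\lambda/a}u_k^{q+1}\le\eta N\alpha_k.$$

*Step 6: the pulse (R3).* Let $\Sigma=-\sum_{i\notin\mathcal Z_{k+1}}\ell_i^k$. If $\eta$ is small compared with $\zeta^2$, then Steps 3–5 give $0<\Sigma\lesssim N\alpha_k$.

On $\mathcal Z_{k+1}$, put $g=s_i^ks_i^{k+1}$. By (11), $u_{k+1}^2\le g\le(s_i^{k+1})^2<1$. Rule (R3) asks for a solution of

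$$m_{k+1}(w^{-\lambda}-1)(g-w)=\Sigma .$$

On $(0,g]$ the left side runs from $+\infty$ to $0$, so a solution $w<g$ exists. Either $w\ge g/2$, or $m_{k+1}w^{-\lambda}g/4\le\Sigma$. In the second case, $w^{-\lambda}\lesssim\eta_{k+1}^{-E}u_{k+1}^{-2\lambda}$. Both cases give (10), which completes the induction. □

## 6. The first step and the matrix $T$

An exact center for $\mu=1$ has $v=\nu_0e$ after the update, where $\nu_0=(1-\theta)^{-1/2}$. We take $\zeta\le(\nu_0-1)/2$.

**Lemma 8.** *One can choose $s_*$, $\alpha_0>0$ and $(s^0,r^0)$ with $w^0=\nu_0^2e$ so that (a) and (b) hold for $k=0$. Moreover, $s_i^0\le\nu_0\nu_1/s_i^1$, with equality on $\mathcal U\cup\mathcal V\cup\mathcal P$.*

*Proof.* Define $\alpha_0$ by $F_{\alpha_0}(\nu_0)=\nu_1$, so that $G_{\alpha_0}(\nu_0^2)=\nu_0\nu_1$. Since $0<s_i^1\le\nu_1$ and $r_i^1\ge0$, there is $\chi_i\ge0$ with

$$s_i^1\cosh\chi_i+r_i^1\sinh\chi_i=\nu_1.$$

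Put $s_i^0=\nu_0\cosh\chi_i$ and $r_i^0=-\nu_0\sinh\chi_i$. This gives (a) and the assertion on $s^0$.

Now $\ell_i^0=L(w_i^1)$, where $L(t)=(t^{-\lambda}-1)(\nu_0\nu_1-t)$. We have

$$L(1)=0,\qquad L(\nu_1^{-2})>-L(\nu_1^2)\gtrsim\zeta.$$

The contribution of the active coordinates is nonnegative and independent of $s_*$. By (9) and Lemma 6, it is

$$\lesssim m_1\eta^{-p-1-2\lambda/a}u^{-p-1}\lesssim\eta N.$$

Hence $\sum_i\ell_i^0$ is negative for $s_*=1$ and positive for $s_*=1/\nu_1$. An intermediate value gives (b). □

**Lemma 9.** *Condition (c) holds with $\|T\|\lesssim\sqrt\zeta$.*

*Proof.* Write $\mathbf 1_{\mathcal S}$ for the indicator vector of a set $\mathcal S$. The vectors

$$\xi_k=\frac{\mathbf 1_{\mathcal A_{k-1}}-\mathbf 1_{\mathcal B_{k-1}}}{\sqrt{2m_{k-1}}},\qquad1\le k\le K,$$

are orthonormal. The sets $\mathcal A_{k-1}$ and $\mathcal B_{k-1}$ have equal heights at times $1,\dots,k-1$. At time $k$ their heights are $H_k$ and $H_k'$. They are not pulsed at time $k$ or later, so by Lemma 6(i) their heights agree again from time $k+1$ on. Thus

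$$\xi_k^Ts^l=0\quad(l\ge1,\ l\ne k),\qquad Y_k:=\xi_k^Ts^k\gtrsim u_k\sqrt{m_k}/\zeta .$$

Consequently, $T_1=\sum_{k=1}^Kr^k\xi_k^T/Y_k$ satisfies $T_1s^k=r^k$ for all $k\ge1$.

The norm of $T_1$ equals that of the matrix $R$ with columns $r^k/Y_k$. Since $r_i^k\le4u_k$, the entries of column $k$ are $\lesssim\zeta/\sqrt{m_k}$. A coordinate of $\Gamma_l$, $l\ge1$, is pulsed only at times $k$ with $l\in I_k$, and at no more than two times of each depth. The other rows of $R$ vanish. The Cauchy–Schwarz inequality with weights $(1+j_l-j_k)^2$, followed by Lemma 5, gives

$$\|Rg\|^2\lesssim\zeta^2\sum_k\frac{g_k^2}{m_k}\sum_{l\in I_k}(1+j_l-j_k)^2m_l\lesssim\zeta^2\|g\|^2.$$

So $\|T_1\|\lesssim\zeta$.

It remains to fit time $0$. By Lemma 8, the active parts of $s^0$ and $r^0$ have squared norm $\lesssim m_1(\eta u)^{-2}\lesssim\eta N$. On the other coordinates,

$$(r_i^0)^2\le\nu_0^2(\nu_1^4-1)\lesssim\zeta.$$

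Since $T_1$ involves only active coordinates, $\rho=r^0-T_1s^0$ has norm $\lesssim\sqrt{\zeta N}$.

Put $\xi_0=\mathbf 1_{\mathcal P}/\sqrt{|\mathcal P|}$. Then $\xi_0^T(s^k-e)=0$ for $k\ge1$, whereas

$$Y_0:=\xi_0^T(s^0-e)=(\nu_0\nu_1-1)\sqrt{|\mathcal P|}\gtrsim\sqrt N.$$

Hence $r^k=T_1s^k+\rho\,\xi_0^T(s^k-e)/Y_0$ for all $k\ge0$. The matrix $T=T_1+\rho\,\xi_0^T/Y_0$ has the required norm. □

## 7. Algorithm and complexity analysis

For $p=3$, the following is the method analyzed in [4], with the damping factor chosen by exact line search.

```
Input: a threshold τ ≥ 1, an accuracy 0 < ε ≤ n, a parameter 0 < θ < 1,
       and a strictly feasible (x, y, z) with Φ_p ≤ τ² for μ = 1.
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Φ_p ≥ τ² do
        solve (1) and find the minimizer α of f
        (x, y, z) := (x, y, z) + α(Δx, Δy, Δz)
    end
end
```

**Theorem 1.** *Fix $p,q>1$ and $\theta\in(0,1)$. Each barrier update is followed by $O((n+\tau^2)^\gamma)$ inner iterations, where $\gamma=\frac{\max\{p,q\}+1}{p+q}$. The total number is $O\big((n+\tau^2)^\gamma(1+\log\frac n\varepsilon)\big)$.*

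*Proof.* By Lemma 1, $\Phi_p\lesssim n+\tau^2$ after an update. By Lemma 4 and the concavity of $t^\gamma$, each inner iteration reduces $\Phi_p^\gamma$ by at least a positive constant. There are at most $1+\theta^{-1}\log\frac n\varepsilon$ updates. □

For $p=3$, $q\le3$, and for $p=q$, these are the exponents of [6] and [7], respectively.

**Theorem 2.** *Fix $p,q>1$, $\theta\in(0,1)$ and $\omega>0$. There is $\kappa>0$ such that the following holds for every sufficiently large even $n$. There exist a strictly convex problem*

$$\min\{c^Tx+\tfrac12x^TQx:\ x\ge0\},\qquad \|Q-I\|\le\omega,$$

*and a strictly feasible starting point with $x^0z^0=e$, for which the first barrier update is followed by at least $\kappa n^{\frac{q+1}{p+q}}$ inner iterations whenever $1\le\tau\le\kappa\sqrt n$.*

*Proof.* Take $\zeta$ so small that Lemma 9 gives $\|T\|\le\min\{\frac12,\frac\omega4\}$, and then fix $\eta$ and $u$. By Lemmas 7–9, we may apply Lemma 3 with $\mu=1-\theta$. The starting point satisfies $x^0z^0=\mu\nu_0^2e=e$.

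At all times $0,\dots,K$, the $2N$ variables arising from $\mathcal U$ have $v_i\ge1+\zeta/2$. By Lemma 1, $\Phi_p\ge N\zeta^2/2$, which exceeds $\tau^2$ if $\kappa$ is small. So the inner loop performs at least $K$ iterations, and (7) completes the proof. □

**Corollary 1.** *Fix $1<p\le q$, $\theta\in(0,1)$ and $\tau\ge1$. For even $n$, the worst-case number of inner iterations after one update is $\Theta(n^{\frac{q+1}{p+q}})$. In particular, for the proximity $\delta$ and $q\ge3$, it is $\Theta(n^{\frac{q+1}{q+3}})$.*

*Proof.* For $p\le q$, the exponents in Theorems 1 and 2 agree. □

**Corollary 2.** *Let $q>3$. There is no constant $\kappa>0$ such that, for every convex QP and every strictly feasible point with $\delta\ge1$, some step along (1) decreases $\delta^2$ by at least $\kappa\delta^{1-1/q}$. In particular, inequality (27) of [4] is false for $q>3$.*

*Proof.* If there were such a constant, exact line search would achieve the same decrease. The argument of Theorem 1 would then bound each inner loop with $\tau=1$ by $O(n^{\frac{q+1}{2q}})$ iterations. This contradicts Theorem 2 for $p=3$, since $q+3<2q$. Inequality (27) of [4], combined with Lemma 7 there, asserts such a decrease with $\kappa=1/102$. □

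## 8. Conclusion

For exact line search and $1<p\le q$, we have found the worst-case order of the work needed after one barrier update. In this range the exponent $\frac{q+1}{2q}$ is obtained only when the proximity matches the direction. If $\delta$ is retained, every increase of $q$ beyond $3$ makes the worst case worse, even for Hessians close to the identity.

Several questions remain. For $q<p$, Theorems 1 and 2 leave a gap between the exponents $\frac{q+1}{p+q}$ and $\frac{p+1}{p+q}$. Our lower bound does not cover LP, and it does not include the factor $\log\frac n\varepsilon$. Finally, Corollary 2 invalidates the analysis of the explicit default step of [4] for $q>3$, but it does not determine how many iterations that particular step needs.
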